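# Two Pivots: A Short Proof of the TULiP Fluctuation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The out-of-distribution detector TULiP rests on a theorem that bounds the effect of a perturbation made during linearized training. The theorem has two parts: one involves the nearest training gradient, and the other involves the trained weights. We obtain both from a single triangle inequality, applied with two different pivot matrices. The second pivot has rank one and is built from the trained weights, which makes the closeness assumption of the original theorem unnecessary. Our bounds hold for every learning rate $\eta$. They imply the printed constant when $\eta\le\sqrt N$, where $N$ is the size of the training set, and a short variant gives it for all $\eta$ when the loss is convex. For every $\eta>\sqrt N$, an example shows that the printed constant can fail.

## 1 Introduction

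A deployed neural network should be able to tell when its training data say little about an input. One way to measure this is to ask how much its prediction would have changed had training been disturbed. Zhang, Wu, Wada and Kanamori [8] bound this change for linearized networks, and base their out-of-distribution (OOD) detector **TULiP** on the result.

Their main theorem [8, Thm. 1] has two parts. The first bounds the change by the distance from the test gradient to the nearest training gradient. Its proof follows the two networks on the training set, and then integrates a second differential inequality for a double difference between the test point and a training point. The second part replaces the distance by an expression that can be estimated from the trained weights. Its proof passes through the matrix absolute value of the tangent kernel. A *closeness* assumption links that quantity to the distance, and a separate lemma links it to the weights.

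We observe that the expression in the second part is, apart from a nonnegative term, already a squared distance. It is the distance from the test gradient to a rank-one matrix that can play the role of a training gradient. This leads to the following results.

1. Both parts follow from one Grönwall estimate and one triangle inequality. The second differential inequality, the matrix absolute values and the lemma about them all drop out.
2. The boundedness and closeness assumptions are not needed, and every constant is explicit.
3. The constant printed in [8] needs a qualification. It is valid if $\eta\le\sqrt N$ or the loss is convex, and the threshold $\sqrt N$ is exact.

Sec. 2 reviews earlier work, Sec. 3 states the theorem, and Sec. 4 examines the printed constant. The complete proof of the theorem is in Secs. A.1–A.4.

## 2 Related Works

**Linearized Training.** Jacot et al. [5] introduced the Neural Tangent Kernel (NTK). Lee et al. [6] described the same dynamics in weight space, which is the description we use. The perturbation model and the two bounds are due to [8], whose proof is the only earlier one we know. We keep two of its ideas: comparing the test point with a pivot from the training set, and writing the weight displacement as a combination of training gradients.

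**Stability of Gradient Methods.** It is standard to bound the distance between two weight trajectories by a Grönwall argument for smooth losses, and by monotonicity for convex ones. See Hardt et al. [4] for stochastic gradient descent and Chen et al. [1, Lemma 4.3] for gradient flow. Those works replace a training example. We apply the same estimates to a perturbation of the network function.

**Kernel Interpolation.** The classical power-function estimate [2,7] subtracts a linear combination of evaluations at the data from the evaluation at a test point, and then applies Cauchy–Schwarz. Our pivot inequality is an instance of this device. What we add is the particular combination that produces the second TULiP bound.

## 3 Theoretical Framework

### 3.1 Preliminaries: The Linearized Network

We work in the setting of [8]. The network has inputs in $\mathbb R^d$, outputs in $\mathbb R^o$ and weights $\theta\in\mathbb R^p$:

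$$f(x;\theta)=f_{\mathrm{Init}}(x)+\Phi(x)(\theta-\theta^\ast).\tag{1}$$

Its Jacobian $\Phi(x)=\nabla_\theta f(x)\in\mathbb R^{o\times p}$ does not change during training, and its NTK is $\Theta(z,x)=\Phi(z)\Phi(x)^\top$.

Let $\mathbb E_x$ be the average over the training set $X=\{x_1,\dots,x_N\}$. Let $\ell'(f(x))$ be the gradient of the loss $\ell(\,\cdot\,;y(x))$ at $f(x)$. With learning rate $\eta>0$, the weights and the function $f_t=f(\cdot\,;\theta_t)$ evolve on $[0,T]$ by

$$\partial_t\theta_t=-\eta\,\mathbb E_x\big[\Phi(x)^\top\ell'(f_t(x))\big],\qquad \partial_tf_t(z)=-\eta\,\mathbb E_x\big[\Theta(z,x)\,\ell'(f_t(x))\big].\tag{2}$$

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. For a function $h$ on $X$, put $\|h\|_X=\mathbb E_x[\|h(x)\|^2]^{1/2}$. For $w\in\mathbb R^p$, the symbol $\Phi w$ denotes the function $x\mapsto\Phi(x)w$.

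### 3.2 Modeling the Perturbation

At a time $t_s=T-\Delta T\in[0,T]$, a second network starts from $\hat f_{t_s}=f_{t_s}+\Delta f$. It then follows the function-space flow in Eq. 2 until time $T$. The function $\Delta f$ need not come from a change of weights. The quantity to be bounded is $\|f_T(z)-\hat f_T(z)\|$ at a test point $z$.

### 3.3 Bounding the Fluctuations

We need three of the five assumptions of [8], and keep their labels.

- **A2 (Smoothness).** For each $x\in X$, the map $\ell'(\,\cdot\,;y(x))$ is $L$-Lipschitz.
- **A3 (Perturbation).** $\|\Delta f(z)\|\le\alpha$ for all $z\in\mathbb R^d$.
- **A4 (Convergence).** $\|f_T(x)-\hat f_T(x)\|\le\beta$ for all $x\in X$.

The other two are not used. A1 requires $f,\Phi,\ell,\ell'$ to remain uniformly bounded on $[0,T]$. The closeness assumption A5 requires, with $|A|=(A^\top A)^{1/2}$,

$$\min_{x\in X}\|\Phi(z)-\Phi(x)\|_{\mathrm F}^2\le\operatorname{Tr}\big(\Theta(z,z)+\mathbb E_x[\Theta(x,x)]-2\,\mathbb E_x[|\Theta(z,x)|]\big).$$

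Let $G_{ij}=\|\Theta(x_i,x_j)\|$, $\lambda_{\max}=\|G\|/\sqrt N$ and $\bar\Theta_X^{1/2}=\|\Phi\|_X$. The constant printed in [8] is

$$C=\frac{\alpha\eta\bar\Theta_X^{1/2}}{\lambda_{\max}}\big(e^{\Delta T L\lambda_{\max}}-1\big)=\alpha\eta L\,\bar\Theta_X^{1/2}\int_0^{\Delta T}e^{L\lambda_{\max}s}\,ds,\tag{3}$$

where the integral form also covers $\lambda_{\max}=0$. Our constant is

$$C_\ast=\alpha\eta L\,\sigma\int_0^{\Delta T}e^{\eta L\sigma^2s}\,ds,\qquad\text{where }\ \sigma=\max_{\|w\|\le1}\|\Phi w\|_X.\tag{4}$$

**Theorem 1.** *Assume A2–A4. For every $z\in\mathbb R^d$,*

$$\|f_T(z)-\hat f_T(z)\|\le C_\ast\min_{x\in X}\|\Phi(z)-\Phi(x)\|_{\mathrm F}+2\alpha+\beta.\tag{5}$$

*Next, let $a(x)=-\eta\int_{t_s}^T\ell'(f_t(x))\,dt$ for $x\in X$, and take any $K>0$ with $K\|a\|_X\le1$. For every $z\in\mathbb R^d$, the bracket below is nonnegative and*

$$\|f_T(z)-\hat f_T(z)\|\le C_\ast\Big[\operatorname{Tr}\big(\Theta(z,z)+\mathbb E_x[\Theta(x,x)]\big)-2K\|\Phi(z)(\theta_T-\theta_{t_s})\|\Big]^{1/2}+2\alpha+\beta.\tag{6}$$

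*Finally, $C_\ast\le C$ whenever $\eta\le\sqrt N$.*

*Proof outline.* The two trained networks differ by $\Delta f+\Phi w$, for a single vector $w$ with $\|w\|\le C_\ast$. Hence any matrix $P$ with $\|Pw\|\le\alpha+\beta$ yields the bound $C_\ast\|\Phi(z)-P\|_{\mathrm F}+2\alpha+\beta$. Taking $P=\Phi(x)$ gives Eq. 5. Taking $P=Ku(\theta_T-\theta_{t_s})^\top$, for a suitable unit vector $u$, gives Eq. 6. Secs. A.1–A.4 supply every step.

Eq. 6 is the second bound of [8], with their multiplicative constant $J$ equal to $C_\ast$ and their implicit additive constant equal to $2\alpha+\beta$. Neither these constants nor $K$ depend on $z$.

Removing A5 strictly enlarges the set of test points covered. For instance, if $N=o=1$ and $\Phi(z)=-\Phi(x_1)\ne0$, then the left side of A5 is positive and its right side is zero.

## 4 Range of the Printed Constant

The first bound is stated in [8] with the constant $C$ and no condition on $\eta$. The proof there omits the factor $\eta$ from the differential inequality on the training set, which is harmless for $\eta\le1$. Restoring the factor changes the integrand in Eq. 3 to $e^{\eta L\lambda_{\max}s}$. The resulting constant is at least $C_\ast$ for every $\eta$ (Sec. A.4), so Theorem 1 contains the corrected statement as well. Two further facts describe when $C$ itself can be used. Neither is needed for Theorem 1.

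### 4.1 Convex Losses

For convex losses, such as squared error and softmax cross-entropy, no condition on $\eta$ is required.

**Proposition 1.** *Assume A2–A4, and let $\ell(\,\cdot\,;y(x))$ be convex for each $x\in X$. For every $\eta>0$, Eqs. 5 and 6 hold with $C_\ast$ replaced by $\alpha\eta L\sigma\Delta T$, which is at most $C$.*

The proof is in Sec. A.5.

### 4.2 General Losses

Without convexity, the threshold in Theorem 1 cannot be raised. The unqualified statement in [8] is therefore false.

**Proposition 2.** *For every $N\ge1$ and $\eta>\sqrt N$, there is an instance satisfying A1–A5 in which Eq. 5 fails with $C$ in place of $C_\ast$.*

The proof is in Sec. A.6.

## 5 Conclusion

Both TULiP bounds measure the distance from the test Jacobian to a matrix whose action on the weight difference is controlled by the training set. The trained weights supply such a matrix directly. This shortens the proof and extends the second bound to every test point, a useful feature in OOD detection, where closeness to the training data is what one wants to test. As in the original theorem, the Jacobian is constant in time. We make no claim about networks whose kernel changes during training.

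## References

1. Chen, Y., Wang, Z., Huang, W., Han, A., Suzuki, T., Mazumdar, A.: Generalization bound of gradient flow through training trajectory and data-dependent kernel. arXiv:2506.11357 (2025)
2. Golomb, M., Weinberger, H.F.: Optimal approximation and error bounds. In: On Numerical Approximation, pp. 117–190. University of Wisconsin Press (1959)
3. Grönwall, T.H.: Note on the derivatives with respect to a parameter of the solutions of a system of differential equations. Ann. of Math. 20, 292–296 (1919)
4. Hardt, M., Recht, B., Singer, Y.: Train faster, generalize better: Stability of stochastic gradient descent. In: ICML (2016)
5. Jacot, A., Gabriel, F., Hongler, C.: Neural tangent kernel: Convergence and generalization in neural networks. In: NeurIPS (2018)
6. Lee, J., Xiao, L., Schoenholz, S.S., Bahri, Y., Novak, R., Sohl-Dickstein, J., Pennington, J.: Wide neural networks of any depth evolve as linear models under gradient descent. In: NeurIPS (2019)
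7. Wu, Z., Schaback, R.: Local error estimates for radial basis function interpolation of scattered data. IMA J. Numer. Anal. 13, 13–27 (1993)
8. Zhang, Y., Wu, D., Wada, Y., Kanamori, T.: TULiP: Test-time uncertainty estimation via linearization and weight perturbation. arXiv:2505.16923 (2025)

## A Proofs

### A.1 Basic notations

The map $w\mapsto\Phi w$ has norm $\sigma$ when its target carries the norm $\|\cdot\|_X$. Its adjoint $\Phi^\ast h=\mathbb E_x[\Phi(x)^\top h(x)]$ therefore also has norm $\sigma$. From the definition of $\sigma$,

$$\sigma^2\le\|\Phi\|_X^2\le\mathbb E_x\big[\|\Phi(x)\|_{\mathrm F}^2\big]=\operatorname{Tr}\mathbb E_x[\Theta(x,x)].\tag{7}$$

We use Grönwall's inequality [3] in the following form. If a $C^1$ curve satisfies $w_{t_s}=0$ and $\|\partial_tw_t\|\le b+c\|w_t\|$ on $[t_s,T]$, with $b,c\ge0$, then $\|w_T\|\le b\int_0^{\Delta T}e^{cs}\,ds$.

### A.2 Proof of Equation 5

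Put $g_t=\ell'(\hat f_t)-\ell'(f_t)$ on $X$, and $w_t=-\eta\int_{t_s}^t\Phi^\ast g_s\,ds$. Subtract the two flows and integrate. Since $\Theta(z,x)=\Phi(z)\Phi(x)^\top$, we get

$$\hat f_t(z)-f_t(z)=\Delta f(z)+\Phi(z)w_t\qquad\text{for all }z\in\mathbb R^d.\tag{8}$$

By A2, Eq. 8 and A3,

$$\|\partial_tw_t\|\le\eta\sigma\|g_t\|_X\le\eta L\sigma\,(\alpha+\sigma\|w_t\|),$$

so Grönwall's inequality gives $\|w_T\|\le C_\ast$.

Call a matrix $P\in\mathbb R^{o\times p}$ a *pivot* if $\|Pw_T\|\le\alpha+\beta$. For any pivot,

$$\|\hat f_T(z)-f_T(z)\|=\big\|(\Phi(z)-P)w_T+\Delta f(z)+Pw_T\big\|\le C_\ast\|\Phi(z)-P\|_{\mathrm F}+2\alpha+\beta.\tag{9}$$

For each $x\in X$, the matrix $\Phi(x)$ is a pivot, by Eq. 8 at $z=x$ together with A3 and A4. This proves Eq. 5. ∎

### A.3 Proof of Equation 6

Let $v=\theta_T-\theta_{t_s}$. Integrating Eq. 2 gives $v=\Phi^\ast a$. Choose a unit vector $u\in\mathbb R^o$ with $u^\top\Phi(z)v=\|\Phi(z)v\|$, and set $P=Kuv^\top$. Since every $\Phi(x)$ with $x\in X$ is a pivot, so is $P$:

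$$\|Pw_T\|=K\,\big|\mathbb E_x[a(x)^\top\Phi(x)w_T]\big|\le K\|a\|_X\,(\alpha+\beta)\le\alpha+\beta.$$

Expanding the square gives

$$0\le\|\Phi(z)-P\|_{\mathrm F}^2=\operatorname{Tr}\Theta(z,z)-2K\|\Phi(z)v\|+K^2\|v\|^2.$$

Here $K\|v\|\le K\sigma\|a\|_X\le\sigma$, so the last term is at most $\operatorname{Tr}\mathbb E_x[\Theta(x,x)]$ by Eq. 7. Thus the bracket in Eq. 6 is at least $\|\Phi(z)-P\|_{\mathrm F}^2$, and Eq. 9 proves the claim. ∎

### A.4 Comparison of the constants

For any $h:X\to\mathbb R^o$, with $h_i=h(x_i)$,

$$\|\Phi^\ast h\|^2=\frac1{N^2}\sum_{i,j}h_i^\top\Theta(x_i,x_j)h_j\le\frac1{N^2}\sum_{i,j}G_{ij}\|h_i\|\|h_j\|\le\frac{\|G\|}{N}\|h\|_X^2.$$

Hence $\sigma^2\le\lambda_{\max}/\sqrt N$. Also $\sigma\le\bar\Theta_X^{1/2}$ by Eq. 7. If $\eta\le\sqrt N$, then $\eta\sigma^2\le\lambda_{\max}$, and comparing Eq. 4 with Eq. 3 gives $C_\ast\le C$. This completes the proof of Theorem 1. ∎

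For arbitrary $\eta$ we still have $\eta\sigma^2\le\eta\lambda_{\max}$, which gives the comparison with the corrected constant in Sec. 4.

### A.5 Proof of Proposition 1

The constant $C_\ast$ entered Secs. A.2 and A.3 only as a bound on $\|w_T\|$, so it suffices to improve that bound. By Eq. 8, on $X$,

$$g_t=\big[\ell'(f_t+\Phi w_t)-\ell'(f_t)\big]+\big[\ell'(f_t+\Phi w_t+\Delta f)-\ell'(f_t+\Phi w_t)\big].$$

At each $x\in X$, convexity makes the inner product of the first bracket with $\Phi(x)w_t$ nonnegative. The second bracket has norm at most $L\alpha$. Therefore

$$\tfrac12\partial_t\|w_t\|^2=-\eta\,\mathbb E_x\big[(\Phi(x)w_t)^\top g_t(x)\big]\le\alpha\eta L\sigma\|w_t\|.$$

It follows that $\partial_t(\|w_t\|^2+\varepsilon)^{1/2}\le\alpha\eta L\sigma$ for every $\varepsilon>0$. Integrating and letting $\varepsilon\to0$ gives $\|w_T\|\le\alpha\eta L\sigma\Delta T$. This is at most $C$, because $\sigma\le\bar\Theta_X^{1/2}$ and the integrand in Eq. 3 is at least $1$. ∎

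### A.6 Proof of Proposition 2

Take $d=2$, $o=p=1$, $x_i=(1,i)$ and $z=(1,0)$. Let $f(x;\theta)=\Phi(x)\theta$, where $\Phi$ is a bounded function equal to $1$ on $X$ and to some $R>1$ at $z$. Use the loss $\ell(\hat y)=-\hat y^2/2$, so that $L=1$. Let $\theta_0=0$, $t_s=0$, $T>0$ and $\Delta f\equiv\alpha>0$.

The solutions of the two flows are

$$f_t\equiv0,\qquad \hat f_t(x)=\alpha+\alpha(e^{\eta t}-1)\Phi(x).$$

Both are bounded on $[0,T]$, as are $\ell$ and $\ell'$ along them, so A1 holds. A2 and A3 hold by construction. A4 holds with $\beta=\alpha e^{\eta T}$, which can be made arbitrarily small by the choice of $\alpha$. Both sides of A5 equal $(R-1)^2$.

Here $\sigma=\bar\Theta_X^{1/2}=1$. The matrix $G$ has all entries equal to $1$, so $\lambda_{\max}=\sqrt N$. Since $\eta>\sqrt N$,

$$C=\alpha\eta\int_0^Te^{\sqrt N s}\,ds<\alpha\eta\int_0^Te^{\eta s}\,ds=\alpha(e^{\eta T}-1)=C_\ast.$$

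Neither constant depends on $R$. The fluctuation at $z$ is $\alpha+RC_\ast=(R-1)C_\ast+\beta$, whereas the bound with constant $C$ is $(R-1)C+2\alpha+\beta$. That bound fails as soon as $(R-1)(C_\ast-C)>2\alpha$. ∎
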